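# THE WEAKEST QUALITATIVE REGULARITY CONDITIONS FOR SOLVING CONCAVE PROGRAMS IN FINITE DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs given by finite concave functions on $R^n$. A regularity condition is called qualitative if it depends only on the feasible set, the directional derivatives of the objective on that set, and the cones generated there by the supergradients of the effective constraints, all up to translation. Among the qualitative conditions that admit every Lagrange regular program, we determine the weakest under which some method, Lagrangian or not, converges. For bounded feasible sets and methods continuous in the data, it is that multipliers exist or the optimum is unique. For possibly randomized methods with exact local information, precisely two further cases are added. We solve the same problem for the optimal value when the objective is linear, the maximum is attained, and the feasible set may be unbounded. Finally, for bounded feasible sets, Oniki's constraint qualification imposed up to order $k$ at every feasible point permits convergence to an optimum if and only if $k\ge n-1$ for methods of the first kind, and $k\ge n-2$ for those of the second.

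## I. Introduction

Lagrange multipliers price the constraints of a concave program, and they also give a way of computing its solution. Whenever the Lagrangian has a saddle-point, the proximal method of multipliers converges to an optimum [10].

The existence of a saddle-point is well understood. Arrow, Hurwicz, and Uzawa [2] gave a weakest constraint qualification in the differentiable case. For nondifferentiable concave functions, Oniki [8] used iterated directional derivatives to obtain a necessary and sufficient condition on the objective and constraints together, and a sufficient condition on the constraints alone. In dual terms, the weakest qualification is the basic constraint qualification of [6, Chapter VII].

Much work has gone into computing without multipliers. Ryu, Liu, and Yin [12] and Andrews, Carpentier, and Taylor [1] analyze splitting and augmented Lagrangian methods in that situation. Cabot [4] and Solodov [13] study schemes whose distance from a bounded optimal set tends to zero. On the negative side, Zhang, Chen, Xu, and Zhang [15] construct, for each fixed number of steps, a bilevel problem on which zero-respecting first-order methods make no progress in the objective. Such a bound does not exclude convergence on every individual problem.

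We ask Oniki's two questions again, with the Lagrangian reduction replaced by the existence of *any* convergent method. What must be assumed of the objective and constraints together? What must be assumed of the constraints alone? We know of no earlier necessary and sufficient conditions of this kind.

We answer both questions among the *qualitative* conditions, defined in Section II, that admit all Lagrange regular programs. The results are as follows.

- For bounded feasible sets, a method continuous in the data can be guaranteed to converge to an optimum exactly when multipliers exist or the optimum is unique. Exact local information adds two cases: the feasible set has an interior point, or it spans a hyperplane within which multipliers exist (Theorem 1).
- For linear objectives with attained maximum and arbitrary feasible sets, there is a corresponding classification for computing the optimal value (Theorem 2).
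- For bounded feasible sets, we find the weakest constraint qualification for convergence, and the exact order of directional derivatives to which Oniki's qualification must be carried (Theorems 3 and 4).

Necessity is proved for each qualitative type separately. Admitting any single type outside these conditions defeats every method that solves the regular programs. Apart from the listed exceptions, therefore, the multipliers in Theorem 1 are needed even by methods that never use them.

Our methods may use unlimited computation, and no rates are claimed. The counterexamples need not be differentiable, so we do not classify differentiable programs by themselves. The use of the first Baire class in ill-posed problems is due to Vinokurov [14]. Local oracles, and problems designed to withhold information from them, go back to Nemirovski and Yudin [7]. The construction in Section III withholds information while preserving a prescribed type.

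## II. Preliminaries: Multiplier Cones, Types, and Methods

**1.** A *program* $P=(f,g)$ is the problem of maximizing $f$ subject to $g_1,\dots,g_m\ge0$, where all functions are finite and concave on $R^n$. We always assume that an optimum exists. Let $K$ be the feasible set, $S$ the optimal set, and $v$ the optimal value. Put

$$G=\max\{0,-g_1,\dots,-g_m\},\qquad h(u)=\sup_{x\in K}u\cdot x .$$

We write $N(x)$ for the normal cone of $K$ at $x$, and $B_r$ for the closed ball of radius $r$ about the origin. The symbol $\partial$ denotes the subdifferential of a convex function or the superdifferential of a concave one.

We shall use the *maximum rule* [6, Theorem VI.4.4.2]. Suppose that finite convex functions $\phi_t$ are indexed by a compact metric space and that $t\mapsto\phi_t(x)$ is continuous for every $x$. Then the subdifferential of $\max_t\phi_t$ at $x$ is the convex hull of the sets $\partial\phi_t(x)$ over the maximizing indices.

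For $x\in K$, the *multiplier cone* is

$$M(x)=\bigcup_{r\ge1} r\,\partial G(x)\subset N(x).$$

It is the convex cone generated by the negatives of the supergradients of the effective constraints. A vector $u\in N(x)$ lies in $r\partial G(x)$ exactly when $u\cdot y-h(u)\le rG(y)$ for all $y$. Hence

$$M(x)\cap N(z)\subset M(z)\qquad(x,z\in K).\tag{1}$$

A program is *Lagrange reducible* if its Lagrangian has a saddle-point. Equivalently, $f-rG\le v$ for some $r$, or $\partial f(\bar x)$ meets $M(\bar x)$, where $\bar x$ is any optimum. If $\operatorname{aff}K$ is a hyperplane with normal line $\Pi$, the restriction of $P$ to it is reducible exactly when $\partial f(\bar x)$ meets $M(\bar x)+\Pi$. A program is *Lagrange regular* if $M(x)=N(x)$ for all $x\in K$.

**2.** A program $P'$ has the *type* of $P$ if, for some vector $\tau$,

$$K'=K+\tau,\qquad M'(x+\tau)=M(x),\qquad \partial f'(x+\tau)=\partial f(x)\quad(x\in K).$$

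In that case $f'(\cdot+\tau)-f$ is constant on $K$, and $S'=S+\tau$. A condition is *qualitative* if it depends only on the type. Reducibility, regularity, and uniqueness of the optimum are qualitative. So are the qualifications of every order considered in Section V.

**3.** A *method* on a class of programs assigns to each member a sequence of outputs $x_1,x_2,\dots$, which are vectors or numbers.

STABLE METHODS: Each output is a continuous function of $(f,g)$ under locally uniform convergence. The method may use the functions in their entirety.

EXACT METHODS: Each output is produced after finitely many adaptively chosen queries. A query at a point reveals the germs of $f$ and $g$ there, and thus their values, supergradients, and directional derivatives of all orders. The method may use a random seed $\omega$. For each program, the query points and outputs are measurable in $\omega$. Convergence means almost sure convergence.

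Fix a dense sequence $z_1,z_2,\dots$ in $R^n$. We give the pairs $(f,G)$ two metrizable topologies. The *stable topology* is that of locally uniform convergence. In the *exact topology*, two pairs are at distance $2^{-i}$ if their values first differ at $z_i$. The exact topology is the finer one [9, Theorem 10.8]. A map is *of the first class* if the inverse image of every open set is an $F_\sigma$.

LEMMA 1: *Let $\phi$ map a set of pairs $(f,G)$ into a Euclidean space. If $\phi$ is of the first class in the stable topology, it is the limit of a stable method. If it is of the first class in the exact topology, it is the limit of a deterministic exact method using function values only.*

Proof: By the Lebesgue–Hausdorff theorem [5, Chapter IX], a first class map from a metric space into a Euclidean space is a pointwise limit of continuous maps $\phi_\nu$. This proves the first assertion. For the second, read the values at $z_1,z_2,\dots$ until the oscillation of $\phi_\nu$ over the pairs consistent with them is less than $1/\nu$. By continuity this takes finitely many queries. Output $\phi_\nu$ at any consistent pair. (QED)

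Two families of sets will be used in the exact topology.

Let $O_r$ consist of the pairs for which $K\cap B_r$ contains $n+1$ affinely independent points among $z_1,\dots,z_r$. This set is both open and closed. The union $O$ of the $O_r$ consists of the pairs for which $K$ has an interior point.

Let $Y_r$ consist of the pairs outside $O$ for which $K\cap B_r$ contains an $(n-1)$-dimensional ball of radius $1/r$. Along a convergent sequence of pairs, every limit of such balls is feasible for the limiting pair. Thus $Y_r$ is closed, and the hyperplane $\operatorname{aff}K$ varies continuously on it.

## III. Regular Relaxations of a Constrained Maximum Problem

**1.** Fix a program, normalized so that $0\in S$ and $v=0$. Then $h\ge0$. For stable methods put $\Pi=\{0\}$. For exact methods assume that $K$ has no interior point, and let $\Pi$ be the normal line of $\operatorname{aff}K$ if that is a hyperplane, and $\{0\}$ otherwise.

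Let $\Lambda$ be the largest subspace contained in the convex cone $M(0)+\Pi$. It is orthogonal to $K$. Define

$$U_r=\Big\{u\in\bigcup_{x\in K\cap B_r}r\,\partial G(x)\ :\ u\in\Lambda\ \text{ or }\ \operatorname{dist}(u,\Lambda)\ge 1/r\Big\},$$

$$C_r=\{y\in\Lambda^\perp:\ u\cdot y\le h(u)\text{ for all }u\in U_r\}.$$

The sets $U_r$ are compact, contain $0$, and increase to $\bigcup_{x\in K}M(x)$. On $U_r$ the function $h$ equals the support function of $K\cap B_r$, so it is continuous there. The closed convex sets $C_r$ decrease and contain $K$. For exact methods,

$$\dim\operatorname{conv}(K\cup\{p\})<n\qquad(p\in C_r).\tag{2}$$

Indeed, either $\dim K\le n-2$, or $\Lambda=\Pi$ and $C_r\subset\operatorname{aff}K$.

LEMMA 2: *If $f\le q$ on $C_r$, there are finitely many $x_i\in K$ and $u_i\in M(x_i)$ such that*

$$f(y)\le q+\sum_i\big(u_i\cdot y-h(u_i)\big)\qquad(y\in\Lambda^\perp).\tag{3}$$

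Proof: If $U_r\subset\Lambda$, take the empty sum. Otherwise let

$$Q=\operatorname{conv}\{(u,h(u)):u\in U_r\setminus\Lambda\},$$

a compact set. We claim that it misses the cone $\Lambda\times(-\infty,0]$. If a convex combination with positive weights lay in that cone, every $u$ occurring in it would satisfy $h(u)=0$, and hence $u\in M(0)$ by (1). A sum of elements of $M(0)+\Pi$ lies in $\Lambda$ only if each of them does. This is a contradiction.

Strict separation gives $y\in\Lambda^\perp$ and $\lambda\ge0$ with $u\cdot y<\lambda b$ for all $(u,b)\in Q$. Since $b\ge0$, we may increase $\lambda$ to make it positive and then rescale to $\lambda=1$. The constraint $\max_{(u,b)\in Q}(u\cdot y-b)\le0$, which defines $C_r$ within $\Lambda^\perp$, therefore satisfies Slater's condition. By [9, Theorem 28.2], there is $\mu\ge0$ with

$$\sup_{y\in\Lambda^\perp}\ \min_{(u,b)\in Q}\ \{f(y)-\mu(u\cdot y-b)\}\le q .$$

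As $Q$ is compact, the two operations may be interchanged [9, Corollary 37.3.2]. Write a minimizing $(u,b)$ as a finite convex combination, and absorb the coefficients into the $u_i$. (QED)

**2.** We next place programs of the type of $P$ in one family with regular programs whose feasible sets are larger.

Let $\alpha=(\alpha_t)$ be a sequence of zeros and ones with $\alpha_1=1$. It *stops at $r$* if its last one is $\alpha_r$. Let $\sigma=(\sigma_t)$ be a sequence in $\{0,1\}^n$. Both spaces of sequences carry the product topology. Put

$$\tau=n^{-1/2}\sum_{t\ge1}2^{-t}\sigma_t,\qquad \kappa(s)=\sup_{t\ge1}\max\{0,\ s/t-2^{-t}\}.$$

The function $\kappa$ is nondecreasing. Moreover $\kappa(s)/s\to0$ as $s\downarrow0$, because a positive term requires $2^{-t}<s$.

LEMMA 3: *Suppose that $K$ is bounded and $f$ is Lipschitz, or that $f$ is linear. Let $T_r\subset C_r$. Assume that, for every $r$ and every finite $E\subset B_1\cap\operatorname{ri}\operatorname{dom}h$, some $p\in T_r$ satisfies*

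$$e\cdot p\le h(e)+2^{-r}\qquad(e\in E).\tag{4}$$

*Then there are points $p_r\in T_r$ and programs $P(\alpha,\sigma)=(\tilde f,-\tilde G)$ with the following properties, where $D_r=\operatorname{cl}\operatorname{conv}(K\cup\{p_r\})$.*

*(a) If $\alpha$ stops at $r$, the program is Lagrange regular, with feasible set $D_r+\tau$. If $\alpha$ does not stop, it has the type of $P$, with translation $\tau$.*

*(b) $f(x)-\kappa(\operatorname{dist}(x,K))\le\tilde f(x+\tau)\le f(x)$. If $f$ is linear, one may take $\tilde f=f$ instead.*

*(c) For fixed $\sigma$, the program depends continuously on $\alpha$ under locally uniform convergence.*

*(d) Every infeasible point of $P(\alpha,\sigma)$ has a neighborhood on which $P(\alpha',\sigma')$ coincides with $P(\alpha,\sigma)$ for all $(\alpha',\sigma')$ sufficiently near $(\alpha,\sigma)$.*

LEMMA 4: *Consider a stable or exact method on a class containing the corresponding family of Lemma 3. Let $\psi_1,\psi_2,\dots$ be continuous functions of the output and of $\tau$, with values in $[0,1]$. Suppose that, for each $i$ and $\varepsilon>0$, there are arbitrarily large $r$ such that*

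$$\limsup_\nu\psi_i(x_\nu,\tau)\le\varepsilon\quad\text{almost surely}$$

*on every $P(\alpha,\sigma)$ with $\alpha$ stopping at $r$. Then on some $P(\alpha,\sigma)$ with $\alpha$ not stopping, almost surely, $\liminf_\nu\psi_i(x_\nu,\tau)=0$ for all $i$.*

Both lemmas are proved in the Appendix.

## IV. Necessary and Sufficient Conditions Ensuring Convergence

**1.** We begin with convergence to an optimum.

REGULARITY CONDITION R: For stable methods, (R1) or (R2) holds. For exact methods, at least one of (R1)–(R4) holds.

- (R1) The program is Lagrange reducible.
- (R2) The optimum is unique.
- (R3) $K$ has an interior point.
- (R4) $\operatorname{aff}K$ is a hyperplane, and the restriction of the program to it is Lagrange reducible.

THEOREM 1: *Consider programs on $R^n$ with bounded feasible sets, and fix either kind of method.*

*(a) There is one method that converges to an optimum on every program satisfying R.*

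*(b) Let $P$ violate R. Suppose that a method is defined on all Lagrange regular programs and all programs of the type of $P$, and converges to an optimum on the regular ones. Then there is a program of the type of $P$ on which, almost surely, every optimum is a cluster point of the outputs. In particular, the outputs diverge.*

*Consequently, a qualitative condition admitting all Lagrange regular programs permits a convergent method if and only if it implies R.*

Proof: (a) Work in the space of pairs satisfying R, with the appropriate topology. We first cover the pairs satisfying (R1), and in the exact case also those satisfying (R3) or (R4), by countably many closed sets. On each of these sets, $v$ will be continuous and $S$ will meet a fixed ball $B_r$.

For (R1), take the pairs for which some $x\in K\cap B_r$ satisfies

$$f(x)\ge f(y)-rG(y)\quad\text{for all }y.\tag{5}$$

This set is closed, such an $x$ is optimal, and $v=\max_{B_r}(f-rG)$ is continuous on the set.

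For (R4), take the pairs in $Y_r$ for which the same requirement holds with $y$ restricted to $\operatorname{aff}K$. Continuity of the hyperplane shows that this set is closed. On it, $v$ is the maximum of $f-rG$ over $B_{r+1}\cap\operatorname{aff}K$, and so is continuous.

For (R3), consider on $O_r$ the functions $v_s=\max_{K\cap B_s}f$, where $s\ge r$. They are upper semicontinuous. They are also lower semicontinuous in the exact topology, because

$$v_s=\sup\{f(z_i):z_i\in B_s,\ G(z_i)=0\}.$$

Take the closed subset of $O_r$ where $v_r=v_{r+1}$. There a maximizer over $K\cap B_r$ is a local, hence global, optimum, and $v=v_r$.

On each of these closed sets, the nonempty compact convex set $S\cap B_r$ depends on the pair with closed graph. Its support function in each direction is thus upper semicontinuous, hence of the first class. Countably many such support values generate the Hausdorff topology on the compact convex subsets of $B_r$, and the point of least norm is continuous in that topology. The point of least norm in $S\cap B_r$ is therefore a first class map.

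Enumerate the closed sets, and define $\phi$ by using the first one containing the given pair. Each resulting piece is an $F_\sigma$. A pair in none of them has a unique optimum, which we take as $\phi$.

Let $W\subset R^n$ be open. The part of $\phi^{-1}(W)$ lying in the pieces is an $F_\sigma$. For a closed ball $B\subset W$ with rational center and radius, and a rational $q$, consider the pairs satisfying

$$f<q\ \text{ on }K\cap\operatorname{bd}B,\qquad f(x)\ge q\ \text{ for some }x\in K\cap B.\tag{6}$$

The first requirement is open and the second is closed. By concavity, (6) implies $S\subset B$, and so $\phi\in W$. Every pair with a unique optimum in $W$ satisfies (6) for some $B$ and $q$. Hence $\phi^{-1}(W)$ is an $F_\sigma$, and Lemma 1 applies.

(b) Normalize $P$ as in Section III. Replace $f$ by a Lipschitz concave function agreeing with it near $K$; this preserves the type. Since R fails, $\partial f(0)$ misses $M(0)+\Pi$.

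We claim that $f$ takes a positive value on every $C_r$. Otherwise (3) holds with $q=0$. Putting $y=0$ gives $h(u_i)=0$ for all $i$, so $u=\sum u_i\in M(0)$ by (1). The origin then maximizes $f(y)-u\cdot y$ on $\Lambda^\perp$. Thus $\partial f(0)$ meets $u+\Lambda\subset M(0)+\Pi$, a contradiction.

Choose $c\in\partial f(0)\cap N(0)$. Then $f(y)\le c\cdot y$ everywhere, while $c\cdot y\le0$ on $K$ and $c\cdot y=0$ on $S$. Let $a_1,a_2,\dots$ run through a countable dense subset of $S$, visiting each of its points infinitely often. For each $r$ put

$$\rho=\sup\Big\{\frac{f(y)}{c\cdot y}:\ y\in C_r,\ f(y)>0\Big\}\in(0,1].$$

Choose such a $y$ with ratio greater than $(1-1/r)\rho$, and let $p_r=a_r+\theta(y-a_r)$ with $0<\theta<1$. Then $p_r\in C_r$, $f(p_r)\ge\theta f(y)$, and $c\cdot p_r=\theta\,c\cdot y$. Also $\kappa(\operatorname{dist}(p_r,K))=o(\theta)$. For small $\theta$, therefore,

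$$|p_r-a_r|\le2^{-r},\qquad f(p_r)-\kappa(\operatorname{dist}(p_r,K))>(1-1/r)\rho\,c\cdot p_r.\tag{7}$$

The first inequality gives (4) for $T_r=\{p_r\}$, so Lemma 3 applies.

Let $\alpha$ stop at $r$, and let $x+\tau$ be an optimum of $P(\alpha,\sigma)$. By Lemma 3(b) and (7),

$$f(x)>(1-1/r)\rho\,c\cdot p_r\ge0.$$

Write $x=\lambda p_r+(1-\lambda)z$ with $z\in K$ and $0\le\lambda\le1$. Since $x\in C_r$, we have $f(x)\le\rho\,c\cdot x\le\rho\lambda\,c\cdot p_r$. It follows that $\lambda>1-1/r$, and

$$|x-a_r|\le2^{-r}+(\operatorname{diam}K)/r .$$

These programs are regular, so the method converges to such points $x+\tau$. Apply Lemma 4 to the functions $\min\{1,|x_\nu-\tau-a|\}$, with $a$ in the dense subset. It yields a program of the type of $P$ on which almost surely every $a+\tau$ is a cluster point. The set of cluster points is closed, so it contains $S+\tau$. That set has more than one point because (R2) fails. (QED)

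**2.** When the optimal set is unbounded, even the optimal value may be out of reach. Let $f(x)=c\cdot x$.

REGULARITY CONDITION V: For stable methods, (V1) or (V2) holds. For exact methods, at least one of (V1)–(V4) holds.

- (V1) For every $q>v$, there are finitely many $x_i\in K$ and $u_i\in M(x_i)$ with $\sum u_i=c$ and $\sum u_i\cdot x_i<q$.
- (V2) $S$ is the sum of a compact set and a subspace.
- (V3) $K$ has an interior point.
- (V4) $\operatorname{aff}K$ is a hyperplane with normal line $\Pi$, and (V1) holds with $M(x_i)+\Pi$ in place of $M(x_i)$.

Reducibility is the case of (V1) in which a single optimal point suffices.

THEOREM 2: *Consider programs on $R^n$ with linear objective and attained maximum, and fix either kind of method.*

*(a) There is one method whose outputs converge to the optimal value on every program satisfying V.*

*(b) If $P$ violates V, there is $\eta>0$ with the following property. Suppose that a method is defined on all Lagrange regular programs and all programs of the type of $P$, and converges to the optimal value on the regular ones. Then, on some program $P'$ of the type of $P$, its outputs $w_\nu$ satisfy $\limsup w_\nu\ge v(P')+\eta$ almost surely.*

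Proof: (a) By Lemma 1, it suffices to show that $\{v>q\}$ and $\{v<q\}$ are $F_\sigma$ sets in the space of pairs satisfying V. The first is the union, over $r$ and rational $q'>q$, of the closed sets on which $f(x)\ge q'$ for some $x\in K\cap B_r$.

For the second, take rational $q'<q$. Each of the following conditions defines an $F_\sigma$ and implies $v\le q'$. The last two are used only in the exact topology.

1. For some $r$, $f-rG\le q'$ everywhere.
2. The pair lies in $O$, and $f(z_i)\le q'$ whenever $G(z_i)=0$.
3. For some $r$, the pair lies in $Y_r$ and $f-rG\le q'$ on $\operatorname{aff}K$.

Conversely, suppose that $v<q'$. Under (V1), adding the inequalities $u_i\cdot(y-x_i)\le r_iG(y)$ gives the first condition. In the same way (V4) gives the third, and (V3) plainly gives the second.

Under (V2), $f$ and $G$ are constant along the subspace in question. On its orthogonal complement, the program $(f,-G)$ has a nonempty bounded optimal set, and hence no duality gap [9, Theorem 30.4]. This again gives the first condition.

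(b) Normalize $P$ as in Section III. If $f\le q$ on some $C_r$, then (3) gives

$$c-\sum u_i\in\Lambda\subset M(0)+\Pi,\qquad \sum u_i\cdot x_i\le q .$$

Were this possible for arbitrarily small $q>0$, (V1) or (V4) would hold. Thus there is $\eta>0$ for which all the sets $T_r=\{p\in C_r:c\cdot p>\eta\}$ are nonempty.

Since (V2) fails, $S$ has a recession direction $\xi$ whose negative is not one. As $c\cdot\xi=0$, the vector $-\xi$ is not a recession direction of $K$ either. The closure of $\operatorname{dom}h$ is the polar of the recession cone of $K$. Hence $e\cdot\xi$ is nonpositive and not identically zero on $\operatorname{dom}h$, and so is negative on its relative interior.

If $p\in T_r$, then $p+s\xi\in T_r$ for all $s\ge0$. For large $s$ this point satisfies (4). Apply Lemma 3 with $\tilde f=f$. When $\alpha$ stops, the program is regular, with value greater than $c\cdot\tau+\eta$. When $\alpha$ does not stop, its value is $c\cdot\tau$. Lemma 4, applied to

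$$\psi(w,\tau)=\min\{1,\max\{0,\ c\cdot\tau+\eta-w\}\},$$

completes the proof. (QED)

Corollary: *Among programs with linear objective and attained maximum, every program of the type of $P$ has zero duality gap if and only if $P$ satisfies (V1) or (V2).*

Proof: The gap is zero exactly when $\inf_r\sup_y\{f(y)-rG(y)\}=v$, by the minimax theorem. The proof of (a) shows that (V1) and (V2) imply this. It also gives a stable method on the class of all programs with zero gap, which includes the regular ones. By (b), that class cannot contain an entire type violating both (V1) and (V2). (QED)

(Remark: Some restriction on the conditions being compared is unavoidable. In (5), one may restrict $y$ to $B_{r+1}$ and replace $G$ by $\gamma(G)$, for any fixed continuous $\gamma\ge0$ with $\gamma(0)=0$. The proof of Theorem 1(a) is otherwise unchanged. Every program with bounded feasible set satisfies such a growth condition for some $\gamma$. Thus each individual program can be added to the class R, although by Theorem 1(b) no entire type outside R can.)

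## V. Constraint Qualifications

**1.** We now seek conditions on $g$ alone that permit convergence to an optimum for all concave objectives. Feasible sets are bounded throughout this section, and $\Pi$ is as in Section III.

CONSTRAINT QUALIFICATION C: For stable methods, $M(x)=N(x)$ at every non-extreme point of $K$. For exact methods, either $K$ has an interior point, or $M(x)+\Pi=N(x)$ at every non-extreme point of $K$.

THEOREM 3: *For bounded feasible sets and either kind of method, a qualitative constraint qualification admitting all Lagrange regular constraints permits a convergent method if and only if it implies C.*

Proof: By Theorem 1, we need only show that C holds exactly when $(f,g)$ satisfies R for every concave $f$. This is immediate for exact methods when $K$ has an interior point, so exclude that case.

If the optimum is not unique, some optimum $\bar x$ is non-extreme. Since $\partial f(\bar x)$ meets $N(\bar x)$, C gives (R1) or (R4). Conversely, let $x$ be non-extreme and $c\in N(x)\setminus(M(x)+\Pi)$. The objective $c\cdot y$ is maximized along a segment through $x$, and it violates R. (QED)

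**2.** Write $d^1g_j(x;\xi)$ for the one-sided directional derivative. Following [8], let $d^{i+1}g_j(x,\xi^1,\dots,\xi^i;\cdot)$ be the directional derivative, at $\xi^i$, of $d^ig_j(x,\xi^1,\dots,\xi^{i-1};\cdot)$.

For $x\in K$, let $K^1$ be the tangent cone of $K$ at $x$, and let $J^1=\{j:g_j(x)=0\}$. After choosing $\xi^i\in K^i$, let $K^{i+1}$ be the tangent cone of $K^i$ at $\xi^i$. Put

$$J^{i+1}=\{j\in J^i:\ d^ig_j(x,\xi^1,\dots,\xi^{i-1};\xi^i)=0\},$$

$$L^i=\{\xi:\ d^ig_j(x,\xi^1,\dots,\xi^{i-1};\xi)\ge0\text{ for all }j\in J^i\}.$$

CONSTRAINT QUALIFICATION $Q_k$: $L^i=K^i$ for $i\le k$, at every feasible point and for every choice of directions.

This is the qualification (69) of [8], cut off after $k$ steps and phrased with single directions and the iterated tangent cones of [11]. Condition $Q_0$ is empty, and $Q_1$ is the usual equality of the linearized and tangent cones.

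LEMMA 5: *Let $N^1=N(x)$ and $N^{i+1}=N^i\cap(\xi^i)^\perp$. Then $L^i=K^i$ if and only if $M(x)\cap N^i$ is dense in $N^i$. In particular, $Q_k$ is qualitative and holds for Lagrange regular constraints.*

Proof: By induction, $N^i$ is a face of $N(x)$ with polar $K^i$. The directional derivative of the support function of a compact convex set is the support function of the corresponding exposed face. A second induction therefore shows that, for $j\in J^1$, the set $(-\partial g_j(x))\cap N^i$ is nonempty exactly when $j\in J^i$, and that its support function is then $-d^ig_j$.

Because $N^i$ is a face, these sets generate $M(x)\cap N^i$. Hence $L^i$ is the polar of $M(x)\cap N^i$, and the bipolar theorem gives the assertion. (QED)

LEMMA 6: *For each $k\ge0$, there is a program on $R^{k+1}$ with bounded feasible set that satisfies $Q_k$ and is not Lagrange reducible. If $k\ge1$, its feasible set has an interior point; if $k=0$, it is a point.*

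The construction is given in the Appendix.

THEOREM 4: *On the class of programs in $R^n$ that have bounded feasible sets and satisfy $Q_k$, a stable method converging to an optimum exists if and only if $k\ge n-1$. Such an exact method exists if and only if $k\ge n-2$.*

Proof: By Lemma 5 and Theorem 1, we must decide when $Q_k$ implies R.

Suppose that the optimum is not unique. Choose a non-extreme optimum $\bar x$ and $c\in\partial f(\bar x)\cap N(\bar x)$. Then $\dim N(\bar x)\le n-1$. As in facial reduction [3], while $c\notin\operatorname{ri}N^i$, choose $\xi^i\in K^i$ orthogonal to $c$ but not to all of $N^i$. Each step lowers the dimension, so we reach an index $l$ with

$$c\in\operatorname{ri}N^l,\qquad l\le n-\dim N^l .$$

A dense convex subset of $N^l$ contains $\operatorname{ri}N^l$. Thus, if $l\le k$, Lemma 5 gives $c\in M(\bar x)$, and (R1) holds.

If $l>k\ge n-1$, then $N^l=\{0\}$, so $c=0$ and (R1) again holds. If $l>k\ge n-2$, then $\dim N^l\le1$. But $N^l$ contains the normal space of $\operatorname{aff}K$. Either that space is zero and (R3) holds, or it is a line containing $c$ and (R4) holds. This proves sufficiency.

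For necessity, start from the program of Lemma 6. If $n\ge k+2$, adjoin $n-k-1$ variables, absent from the objective, each constrained by $1\pm s\ge0$. This multiplies $M$ and $N$ by the same factor, and the faces $N^i$ become products. Lemma 5 shows that $Q_k$ is preserved. Both (R1) and (R2) fail.

If $n\ge k+3$, constrain one of the new variables by $\pm s\ge0$ instead. Now (R3) also fails. So does (R4): for $k=0$ the feasible set has dimension $n-2$, while for $k\ge1$ the normal line of its affine hull already lies in $M$. (QED)

## Appendix

**[A] Proof of Lemma 3.**

*Choice of the points.* Let $e_1,e_2,\dots$ be dense in $B_1\cap\operatorname{ri}\operatorname{dom}h$. The support function of $D=\operatorname{cl}\operatorname{conv}(K\cup\{p\})$ is $h_D(e)=\max\{h(e),e\cdot p\}$, which has the same domain as $h$. By convexity and continuity on the relative interior of that domain,

$$\operatorname{dist}(x,D)=\sup_i\max\{0,\ e_i\cdot x-h_D(e_i)\}.$$

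Put $E_0=\emptyset$. Given $E_{t-1}$, choose $p_t\in T_t$ satisfying (4) for $E=E_{t-1}$. Then choose a finite set $E_t\supset E_{t-1}\cup\{e_t\}$ of the $e_i$ so large that

$$\delta_t(x,D)=\max\big\{0,\ \max_{e\in E_t}(e\cdot x-h_D(e))\big\}$$

satisfies

$$0\le\operatorname{dist}(x,D_r)-\delta_t(x,D_r)\le2^{-t}\qquad(r\le t,\ |x|\le t).\tag{a1}$$

This is possible by Dini's theorem.

*The constraint.* Let $\phi_j$ be a positive multiple of $\max_{u\in U_j}(u\cdot x-h(u))$ with Lipschitz constant at most one. It is nonnegative and vanishes on $C_j$. Let $\tau_t$ be the $t$-th partial sum of $\tau$, so that $|\tau-\tau_t|\le2^{-t}$. Let $r(t)$ be the last $j\le t$ with $\alpha_j=1$. Define

$$G_t(x)=\max\Big\{2^{-r(t)}\delta_t(x,D_{r(t)}),\ \max_{j\le t,\ \alpha_j=1}2^{-j}\phi_j(x)\Big\},$$

$$A_t(x)=G_t(x-\tau_t)+\frac1t\,\delta_t(x-\tau_t,D_{r(t)})-4\cdot2^{-t},\qquad \tilde G=\sup_tA_t .$$

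The functions $G_t$ and $\delta_t$ are convex, 1-Lipschitz, and zero at the origin. Hence $\tilde G$ is finite and convex.

Put $D=D_r$ if $\alpha$ stops at $r$, and $D=K$ otherwise. Then $A_t(x)\to G_\infty(x-\tau)$, where in the two cases respectively

$$G_\infty=\max\Big\{2^{-r}\operatorname{dist}(\cdot,D_r),\ \max_{\alpha_j=1}2^{-j}\phi_j\Big\},\qquad G_\infty=\sup_{\alpha_j=1}2^{-j}\phi_j .$$

In particular, $\tilde G\ge0$.

Let $z\in D$. Every $\phi_j$ with $\alpha_j=1$ vanishes at $z$. Also $\delta_t(z,D_{r(t)})=0$ unless $\alpha$ stops at some $r>t$. In that case $E_t\subset E_{r-1}$, and (4) bounds this quantity by $2^{-t-1}$. Consequently,

$$A_t(z+\tau)\le2(2^{-t-1}+2^{-t})-4\cdot2^{-t}<0.\tag{a2}$$

If instead $x\notin D+\tau$, then

$$\liminf_t\delta_t(x-\tau_t,D_{r(t)})>0.\tag{a3}$$

When $\alpha$ stops, this follows from (a1). Otherwise, choose $e_i$ with $e_i\cdot(x-\tau)>h(e_i)$, and use $h_{D_r}(e_i)\le h(e_i)+2^{-r}$ for $r>i$. By (a3), $A_t(x)>0$ for large $t$. The zero set of $\tilde G$ is therefore exactly $D+\tau$.

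Apply the maximum rule with index set $\{1,2,\dots,\infty\}$. By (a2), only the index $\infty$ is maximizing on $D+\tau$, so

$$\partial\tilde G(z+\tau)=\partial G_\infty(z)\qquad(z\in D).$$

If $\alpha$ stops, the distance term makes this set generate the whole normal cone. The constraint is then regular. If $\alpha$ does not stop, apply the maximum rule to $G_\infty$, adjoining the zero function at index $\infty$, and then to each $\phi_j$. The cone obtained is generated by the sets $U_j\cap N(z)$ for arbitrarily large $j$. By (1), it equals $M(z)$.

*Dependence on the digits.* Let $R\ge1$, $|y|\le R-1$, and $t'>t\ge R$. Suppose that $(\alpha',\sigma')$ agrees with $(\alpha,\sigma)$ in its first $t$ places.

On $B_R$, each term of $G'_{t'}$ whose weight has index greater than $t$ is at most $R2^{-t}$. Each remaining term exceeds $G_t$ by at most $2^{-t}$, by (a1). Since $|\tau'_{t'}-\tau_t|\le2^{-t}$, it follows that

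$$A'_{t'}(y)\le A_t(y)-\frac1t\,\delta_t(y-\tau_t,D_{r(t)})+(R+5)2^{-t}+\frac R{t'}.\tag{a4}$$

Thus, if the sequences agree in $T>t$ places, then $|\tilde G'-\tilde G|\le(R+5)2^{-t}+R/T$ on $B_{R-1}$. This proves (c) for the constraint.

Near an infeasible point, (a3) allows us to choose $t$, and then $T>t$, so that (a4) gives $A'_{t'}<A_t$ for all $t'>T$. There $\tilde G'$ is the maximum of its first $T$ terms, which depend only on the first $T$ digits. This proves (d) for the constraint.

*The objective.* If $f$ is linear, the choice $\tilde f=f$ has properties (a), (c), and (d). In general, let $\ell$ be a Lipschitz constant of $f$, and put

$$\tilde f(x)=\inf_t\Big\{f(x-\tau_t)-\frac1t\operatorname{dist}(x-\tau_t,K)+(\ell+2)2^{-t}\Big\}.$$

This is concave and independent of $\alpha$. Its terms tend to $f(x-\tau)$, and the $t$-th term is at least

$$f(x-\tau)-\frac1t\operatorname{dist}(x-\tau,K)+2^{-t}.$$

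This gives (b). It also shows that on $K+\tau$ the infimum is attained only at the index $\infty$. By the maximum rule, $\partial\tilde f(z+\tau)=\partial f(z)$ for $z\in K$.

For $y$ near a point outside $K+\tau$, there is $\varepsilon>0$ such that, for large $t$, the $t$-th term is at most $f(y-\tau_t)-\varepsilon/t+(\ell+2)2^{-t}$. For any continuation of the first $t$ digits, the term of index $t'>t$ is at least $f(y-\tau_t)-\ell2^{-t}-R/t'$. Choosing $t$ and then $T$ as before proves (d).

Finally, all these programs have optima. Either their feasible sets are compact, or the objective is linear and is maximized at $\tau$ or $p_r+\tau$. (QED)

**[B] Proof of Lemma 4.**

For a stable method, fix $\sigma=0$. For an exact method, choose the digits of $\sigma$ uniformly, independently of each other and of $\omega$. In the latter case $\tau$ is uniform on a cube. We claim that

$$\mu_{i\nu}(\alpha)=\mathbb E\,\psi_i(x_\nu,\tau)$$

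is continuous in $\alpha$. For stable methods this is Lemma 3(c).

For an exact method, fix $\alpha$ and write the feasible set as $D+\tau$. By (2), $D$ has Lebesgue measure zero. Let $Z(\omega)$ be the countable set of all points queried on the programs $P(\alpha,\sigma^0)$, where $\sigma^0$ has only finitely many nonzero digits.

Suppose that the run on $P(\alpha,\sigma)$ queries a feasible point. By Lemma 3(d), all answers preceding the first such query are unchanged if $\sigma$ is replaced by a sufficiently long truncation. That query therefore lies in $Z(\omega)$, and so $\tau\in Z(\omega)-D$. This last event is measurable, and it has probability zero by Fubini's theorem.

Outside this event, each output is unchanged by sufficiently late changes in $(\alpha,\sigma)$. In particular, it is the limit of the measurable outputs obtained by truncating $\sigma$, so the expectation is defined. Dominated convergence proves the claim.

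For given $i$, $\varepsilon>0$, and $\nu_0$, the set

$$\{\alpha:\ \mu_{i\nu}(\alpha)<2\varepsilon\text{ for some }\nu\ge\nu_0\}$$

is thus open. It is dense, since any initial segment can be continued to stop at an index $r$ furnished by the hypothesis, and then $\limsup_\nu\mu_{i\nu}\le\varepsilon$.

Only countably many sequences stop, and none is isolated. By Baire's theorem, some $\alpha$ that does not stop satisfies $\liminf_\nu\mu_{i\nu}(\alpha)=0$ for all $i$. Fatou's lemma gives the required conclusion almost surely in $(\sigma,\omega)$. Fubini's theorem then supplies a fixed $\sigma$ for which it holds almost surely in $\omega$. (QED)

**[C] Proof of Lemma 6.**

For $k=0$, take $f(x)=x$ and $g(x)=-x^2$, which is example (24) of [8]. For $k\ge1$, define compact convex sets by

$$\Delta_0=\{0\}=R^0,\qquad \Delta_{i+1}=\{(y,s)\in R^i\times R:\ \operatorname{dist}(y,\Delta_i)^2\le s\le1\}.$$

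The squared distance has gradient zero at the origin. Hence the only supporting hyperplane of $\Delta_{i+1}$ there is $s=0$, which exposes $\Delta_i\times\{0\}$. The origin is thus an extreme point of $\Delta_k$ that cannot be reached by fewer than $k$ successive exposures.

Put $\Delta=\Delta_k\times\{1\}$, $c=(0,1)$, and

$$K=\{x\in R^{k+1}:\ \max_{u\in\Delta}u\cdot x+|x|^2\le0\}.$$

This set is compact, and its defining inequality is strict at $-c/2$. Hence it has an interior point, and $N(0)=\operatorname{cone}\Delta$. Since $c\cdot x\le-|x|^2$ on $K$, the vector $c$ is normal to $K$ only at the origin. Take $f(x)=c\cdot x$ and the single constraint $-G\ge0$, where

$$G(x)=\max_{|u|=1}|u-c|\,\big(u\cdot x-h(u)\big).$$

This function is nonnegative. Its zero set is $K$, because the unit vectors other than $c$ are dense in the sphere.

By the maximum rule, $M(x)$ is generated by the unit normals at $x$ other than $c$. Thus $M(x)=N(x)$ for $x\ne0$. Since $c$ spans an extreme ray of $N(0)$,

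$$M(0)=N(0)\setminus\{\lambda c:\lambda>0\}.$$

The program is not reducible. On the other hand, $M(0)$ meets every face of $N(0)$ other than that ray in a dense subset, and the ray is not among the faces $N^i$ with $i\le k$. Lemma 5 gives $Q_k$. (QED)
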